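# EXACT INTERACTION BOUNDS: THE WORST CASE OF ADDITIVE DEPLOYMENT EVALUATION UNDER COMMON RESETS OR NO MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicting a controller's deployed value from separate execution and actuation experiments omits a factorial interaction. The existing propagation bound on this error is sharp only as the perturbations vanish. For finite Markov models with a common state reward in $[0,1]$, we determine the exact worst case at every perturbation size, allowing nonadditive one-step kernels. The closed formula holds for discounted values with no mixing assumption, and for discounted or average values when the arms share a reset law. A sixteen-state model attains it. Under the weaker Dobrushin condition, we prove a bound strictly below the existing one for all nonzero perturbations. It is within a factor of three of optimal when the two perturbation sizes sum to at most the Dobrushin bound. For additive kernels with a shared reset law and perturbations of at most half the non-reset mass, we also determine the exact error left by knowing all three separate-arm trajectory laws. This error is asymptotically four times the known lower bound.

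## 1 INTRODUCTION

A controller that runs beside the service it manages affects that service in two ways: it issues commands, and it occupies the machine. Evaluators often measure these effects one at a time. Let $J_{cu}$ be the value with execution coupling $c\in\{0,1\}$ and actuation $u\in\{0,1\}$. Adding the two separate effects to the baseline misses the deployed value by

$$\Gamma=J_{11}-J_{10}-J_{01}+J_{00}.$$

*Policies Are Programs* (Anonymous, n.d.; henceforth PAP) bounds this error. Suppose the two channels move each transition row by at most $x$ and $y$ in total variation, the mixed kernel has size at most $k$, and all Dobrushin coefficients are at most $\alpha$. For discount $\gamma$ and a common reward in $[0,1]$, its Theorem 2 states that

$$(1-\gamma)|\Gamma|\le \kappa+4ab,\qquad (a,b,\kappa)=\frac{\gamma}{1-\gamma\alpha}\,(x,y,k). \tag{1}$$

PAP shows that both coefficients are necessary as $a,b\to0$. With long memory, however, a one-percent perturbation can already make $a$ and $b$ close to one. We therefore ask: *what is the largest interaction compatible with given, finite perturbation sizes?*

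**First**, we answer this exactly when $\alpha=1$, and for every $\alpha$ when the four arms share a reset law (Theorem 1). **Second**, under precisely the hypotheses of (1), we give a strictly smaller bound. It is attained in two parameter regimes and is within a factor of three of optimal when $x+y\le\alpha$ (Theorem 2). **Third**, for additive kernels with a shared reset law and $\max\{x,y\}\le\alpha/2$, we replace PAP's three-arm lower bound by the exact identification radius (Theorem 4). Proposition 3 extends the additive case of the first result to many channels whose sizes sum to at most $\alpha$.

The main step reduces an arbitrary transition row to a random answer to the question "which arms are still possible?", without increasing any of the three perturbation sizes. The worst case over all state spaces then becomes a small control problem that can be solved by hand.

## 2 MODELS AND PERTURBATION BUDGETS

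Let $\Omega=\{00,10,01,11\}$ and $\chi(cu)=(-1)^{c+u}$. A *model* consists of a finite state space, an initial law $\rho$, a reward $r$ with values in $[0,1]$, and stochastic matrices $(P_s)_{s\in\Omega}$. For a signed measure $\xi$, put $\|\xi\|_{\rm TV}=\frac12\sum_i|\xi(i)|$. With $K=\sum_s\chi(s)P_s$, the model has *budgets* $(x,y,k)$ if, for all $i,c,u$,

$$\|(P_{1u}-P_{0u})(i,\cdot)\|_{\rm TV}\le x,\qquad \|(P_{c1}-P_{c0})(i,\cdot)\|_{\rm TV}\le y,\qquad \|K(i,\cdot)\|_{\rm TV}\le k.$$

We assume throughout that $0<x\le y\le1$ and $0\le k\le2x$. This loses nothing: the channels can be exchanged, $x=0$ forces zero interaction, and $K$ is a difference of two execution increments.

For $\alpha\in[0,1]$, we consider two mixing conditions.

- **(Dob)** $\|P_s(i,\cdot)-P_s(i',\cdot)\|_{\rm TV}\le\alpha$ for all $s,i,i'$.
- **(Res)** There is a probability law $\nu$ with $P_s(i,\cdot)\ge(1-\alpha)\nu$ for all $s,i$.

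Condition (Res) implies (Dob), and *both hold for every model when $\alpha=1$*. PAP's sharpness and nonidentification examples satisfy (Res). Under (Res), any two rows differ by at most $\alpha$, so taking $y\le\alpha$ is no restriction.

Fix $\gamma\in(0,1]$ with $z:=1-\gamma\alpha>0$. Under either condition, contraction gives a unique probability law $\mu_s$ satisfying

$$\mu_s=(1-\gamma)\rho+\gamma\mu_sP_s. \tag{2}$$

Define $\bar J_s=\mu_sr$ and $\bar\Gamma=\sum_s\chi(s)\bar J_s$. For $\gamma<1$, these equal $(1-\gamma)J_s$ and $(1-\gamma)\Gamma$. For $\gamma=1$, they are the average reward and its interaction. Since $\rho$ is arbitrary, our bounds also control the supremum over starting states. Finally, put

$$(a,b,\kappa,L)=\frac\gamma z\,(x,y,k,\alpha),\qquad\text{so that } 1+L=\frac1z.$$

## 3 THE WORST CASE AT FINITE PERTURBATION SIZE

### 3.1 An exact propagation law

Define

$$\omega=\frac{(a-\kappa)_+}{1+\min\{L,\;b+(a-\kappa)_+\}},\qquad n=\min\Big\{L,\;a+b+\frac\kappa2\Big\},\qquad e=\Big(n-a-b+\frac\kappa2\Big)_+.$$

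**Theorem 1 (Exact propagation bound).** *Let $y\le\alpha$. Over all models with budgets $(x,y,k)$ that satisfy (Res),*

$$\max|\bar\Gamma|=\Phi:=\frac{2a}{1+a}-\frac{2a-\kappa+2e\omega}{(1+b)(1+n)}. \tag{3}$$

*A model with sixteen states attains the maximum. In particular, for $\gamma<1$, setting $\alpha=1$ gives the exact worst case over all models with these budgets.*

When $x+y+k/2\le\alpha$, formula (3) becomes

$$\Phi=2\left[1-\frac1{1+a}-\frac1{1+b}+\frac{1}{1+a+b+\kappa/2}\Big(1+\frac{\kappa}{1+b+(a-\kappa)_+}\Big)\right].$$

If also $k=0$, it reduces to

$$\Phi_0(a,b)=\frac{2ab\,(2+a+b)}{(1+a)(1+b)(1+a+b)}, \tag{4}$$

whose leading term is the $4ab$ of (1).

For $\alpha=1$, the first term of (3) is what two applications of the optimal simulation lemma give (Lobel and Parr, 2024). The correction is positive whenever $k<2x$. Theorem 2 below shows that $\Phi<\kappa+4ab$ as well. Table 1 compares the three bounds.

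**Table 1:** Bounds on $|\Gamma|$ for $\gamma=.99$ and $\alpha=1$, evaluated from the formulas.

| $x=y$ | $k$ | Bound (1) | Simulation lemma, twice | Exact maximum |
|---|---|---|---|---|
| .002 | 0 | 15.7 | 33.1 | 9.4 |
| .01 | 0 | 392.0 | 99.5 | 66.1 |
| .01 | .01 | 491.0 | 99.5 | 85.2 |

**Construction.** The extremal state records which arms are consistent with the trajectory since the last reset. Its reward is a majority guess of the parity $\chi(s)$. Some transitions reveal $c$ and others reveal $u$. Initially, as far as the available probability permits, the mixed budget is spent on ruling out a single arm. The remaining three-arm set already biases the parity, and it allows the mixed budget to be used again. This second use produces $\omega$. Appendices A.1–A.3 give the proof.

### 3.2 Dobrushin mixing without a shared reset

Put

$$p_*=\frac{\gamma x}{1-\gamma\min\{\alpha,1-x\}},\qquad q_*=\frac{\gamma y}{1-\gamma\min\{\alpha,1-y\}}.$$

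Then $0<p_*\le\min\{a,1\}$ and $0<q_*\le\min\{b,1\}$.

**Theorem 2 (Improved Dobrushin bound).** *Every model with budgets $(x,y,k)$ that satisfies (Dob) obeys*

$$|\bar\Gamma|\le\Psi:=\min\big\{2p_*,\;2aq_*+(1-q_*)(\kappa+2ab)\big\}\le\kappa+4ab-q_*(\kappa+2ab). \tag{5}$$

*If $x+y\le\alpha$, the supremum over these models satisfies*

$$\Phi\le\sup|\bar\Gamma|\le\Psi\le\min\{3,\,1+3b\}\,\Phi. \tag{6}$$

*The bound $\Psi$ is attained when $k=2x$. It is also attained, for every $k$, when $\gamma=1$, $x\le1-\alpha$ and $1-\alpha+x\le\min\{y,\alpha\}$.*

In the last regime the maximum is $2a$, which exceeds $\Phi$. Hence (Res) cannot be weakened to (Dob) in Theorem 1. The reason is that an arm-dependent reset can reveal the arm while it erases the past.

### 3.3 Many additive channels

Now let $s\in\{0,1\}^M$ and let $P_s$ be affine in $s$. Suppose channel $l$ changes each row by at most $x_l>0$ in total variation. Write $a_l=\gamma x_l/z$ and $a_S=\sum_{l\in S}a_l$.

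**Proposition 3 (All attainable value tables).** *Assume $\sum_lx_l\le\alpha$. Let $I$ be a random subset of $\{1,\dots,M\}$ with $\Pr(I\cap S=\emptyset)=1/(1+a_S)$ for every $S$. The tables attainable by such models under (Res) are exactly*

$$\bar J_s=\sum_S\Pr(I=S)\,f_S(s_S),\qquad f_S:\{0,1\}^S\to[0,1]. \tag{7}$$

*In particular,*

$$\max\Big|\sum_s(-1)^{|s|}\bar J_s\Big|=2^{M-1}\sum_S\frac{(-1)^{|S|}}{1+a_S}.$$

For $M=2$, this identifies (4) as twice the probability that both factors have been revealed.

### 3.4 The exact limit of three-arm evaluation

Call two models satisfying (Res) *three-arm equivalent* if they share the state space, $\rho$, $r$ and $\nu$, and their trajectory laws from $\rho$ agree in each of the arms $00,10,01$.

**Theorem 4 (Exact identification radius).** *Let $k=0$ and $y\le\alpha/2$. Over three-arm equivalent pairs with budgets $(x,y,0)$,*

$$\max\tfrac12\big|\bar J_{11}^+-\bar J_{11}^-\big|=H:=\frac{2ab}{(1+2a)(1+2b)}. \tag{8}$$

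*Five states suffice to attain it. Given $r$, $\nu$ and the three exact trajectory laws, $\bar J_{11}$ can therefore be predicted to within $H$. No estimator using fixed-arm trajectories from those arms has smaller worst-case expected absolute error.*

In this normalization, PAP's Theorem 5 gives the lower bound $ab/[2(1+a)(1+b)]$, and (1) gives the upper bound $4ab$. These differ asymptotically by a factor of eight, and Theorem 4 closes the gap. As $a,b\to0$, complete three-arm information halves the worst-case error of the additive predictor.

## 4 RELATED WORK

**Resource-coupled evaluation.** The four-arm problem, its budgets, and the bound (1) are due to PAP, the closest prior work. Our five-state pair develops its idea of hiding one channel's effect at a state that only the other channel reaches.

**Markov perturbation.** For two processes, Abate et al. (2014), Johndrow and Mattingly (2017), and Lobel and Parr (2024) obtain total variation or value bounds by tracking overlap. The two-arm estimates in Appendices A.2 and A.4 are versions of their arguments and are not new. Abbas et al. (2016) discuss series expansions, and Farias et al. (2022) use one to obtain second-order bias under Markovian interference. Theorem 1 concerns the exact extremum of a four-process contrast.

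**Extremal channels.** Exact composition theorems in differential privacy replace a mechanism by one that dominates it in the sense of Blackwell (1953); see Kairouz et al. (2015) and Ghazi and Issa (2023). We borrow that strategy. Our problem has four hypotheses and a constraint on their mixed difference, and our extremal channel depends on what has already been revealed. Lemma 5 is a sign-preserving decomposition in the spirit of Rockafellar (1969). Splitting off a shared reset is the classical Doeblin device.

**Joint effects from single interventions.** Saengkyongam and Silva (2020) and Kekić et al. (2025) identify joint effects under additive noise or additive outcome mechanisms. Theorem 4 measures the ambiguity that remains when additivity holds for transition kernels.

## 5 LIMITATIONS AND CONCLUSION

All results assume finite, time-homogeneous models with a common bounded state reward. The budgets must be justified independently. When $\alpha<1$ and only (Dob) holds, we have not found the exact worst case outside the two regimes of Theorem 2. Proposition 3 and Theorem 4 need additive kernels and their stated size restrictions. The upper bound in Theorem 4 concerns exact laws and gives no finite-sample rate.

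Under a shared reset, or with discounting and no mixing assumption, (3) is the smallest possible error guarantee in terms of $(\gamma,\alpha,x,y,k)$. It can replace (1) directly in deployment and ranking certificates.

## REFERENCES

A. Abate, F. Redig, and I. Tkachev. On the effect of perturbation of conditional probabilities in total variation. *Statistics and Probability Letters*, 88:1–8, 2014.

K. Abbas, J. Berkhout, and B. Heidergott. A critical account of perturbation analysis of Markov chains. arXiv:1609.04138, 2016.

Anonymous. Policies are programs: A factorial theory of resource-coupled control. Manuscript under review, n.d.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

V. F. Farias, A. A. Li, T. Peng, and A. Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.

E. Ghazi and I. Issa. Total variation meets differential privacy. arXiv:2311.01553, 2023.

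J. E. Johndrow and J. C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *International Conference on Machine Learning*, 2015.

A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. arXiv:2005.11528, 2020.

## A COMPLETE PROOFS AND EXTREMAL MODELS

### A.1 Removing the reset and decomposing a row

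Under (Res), define

$$N_s=\frac\gamma z\big(P_s-(1-\alpha)\mathbf 1\nu\big),\qquad \rho'=\frac{(1-\gamma)\rho+\gamma(1-\alpha)\nu}{z}.$$

The matrices $N_s$ are nonnegative, have row sums $L$, and have budgets $(a,b,\kappa)$. Conversely, any such matrices, together with any $\rho$, $\nu$ and $r$, define an admissible model. The vector $\rho'$ is a probability law, and (2) gives

$$\mu_s=\rho'\big((1+L)\mathrm{Id}-N_s\big)^{-1}. \tag{9}$$

The inverse equals $\sum_{t\ge0}(1+L)^{-t-1}N_s^t$, which is stochastic.

View $\Omega$ as a four-cycle in which *neighbors* differ in one factor. An *arc* is a nonempty connected subset. The arcs are:

- the four singletons;
- the two *$c$-sides* $\{c=0\},\{c=1\}$ and the two *$u$-sides* $\{u=0\},\{u=1\}$;
- the four triples;
- $\Omega$ itself.

Write $\chi(S)=\sum_{s\in S}\chi(s)$. This is $\pm1$ on arcs of odd size and zero on the other arcs.

**Lemma 5 (Arc decomposition).** *Every $g:\Omega\to[0,\infty)$ can be written as $g=\sum_T\lambda_T\mathbf 1_T$, over arcs $T$ and with $\lambda_T\ge0$, so that for all neighbors $s,s'$,*

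$$\sum_{T\ni s,\;T\not\ni s'}\lambda_T=(g_s-g_{s'})_+,\qquad\text{and}\qquad \sum_{T:\chi(T)=\pm1}\lambda_T=\Big(\pm\sum_s\chi(s)g_s\Big)_+.$$

*Proof.* Symmetries of the square preserve arcs and preserve $\chi$ up to a global sign. We may thus assume that $g_{00}$ is minimal and $g_{10}\le g_{01}$. Set $\lambda_\Omega=g_{00}$, and let $A\le B$ and $C$ be the remaining values at $10$, $01$ and $11$. With $T_0=\Omega\setminus\{00\}$, decompose the remainder as follows.

| Case | Decomposition |
|---|---|
| $C\le A$ | $C\,\mathbf 1_{T_0}+(A-C)\mathbf 1_{\{10\}}+(B-C)\mathbf 1_{\{01\}}$ |
| $A\le C\le B$ | $A\,\mathbf 1_{T_0}+(C-A)\mathbf 1_{\{01,11\}}+(B-C)\mathbf 1_{\{01\}}$ |
| $B\le C\le A+B$ | $(A+B-C)\mathbf 1_{T_0}+(C-B)\mathbf 1_{\{10,11\}}+(C-A)\mathbf 1_{\{01,11\}}$ |
| $A+B\le C$ | $A\,\mathbf 1_{\{10,11\}}+B\,\mathbf 1_{\{01,11\}}+(C-A-B)\mathbf 1_{\{11\}}$ |

In each line, no two arcs separate a neighboring pair in opposite directions, and no two have $\chi$-values of opposite sign. The expansions of $g_s-g_{s'}$ and $\sum_s\chi(s)g_s$ therefore have no cancellation, which proves both identities. □

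Fix a state $i$ and apply the lemma to each entry of the four rows $N_s(i,\cdot)$. This gives nonnegative measures $\lambda_T$, depending on $i$, with $N_s(i,\cdot)=\sum_{T\ni s}\lambda_T$. A signed measure of total mass zero has positive part of mass equal to its TV norm. Hence the masses $\ell_T$ of the $\lambda_T$ satisfy

$$\sum_{T\ni s}\ell_T=L,\qquad \sum_{T\ni s,\;T\not\ni s'}\ell_T\le\begin{cases}a,&s,s'\text{ differ only in }c,\\ b,&s,s'\text{ differ only in }u,\end{cases}\qquad \sum_{T:\chi(T)=\pm1}\ell_T\le\kappa, \tag{10}$$

where the last inequality holds for each sign separately.

Put $\tilde r=2r-1$, and let $v_s$ solve $(1+L)v_s=\tilde r+N_sv_s$. Then $\|v_s\|_\infty\le1$. For every $S\subseteq\Omega$, let $w_S=\sum_{s\in S}\chi(s)v_s$. Taking signed sums of the Bellman equations and using (9) gives

$$(1+L)\,w_S(i)=\chi(S)\tilde r(i)+\sum_T\lambda_T\,w_{S\cap T},\qquad \bar\Gamma=\tfrac12\rho'w_\Omega. \tag{11}$$

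### A.2 The upper bound in Theorem 1

Write $p=a/(1+a)$ and $q=b/(1+b)$, so $p\le q$. Set

$$j_0=a-\frac\kappa2,\qquad j_1=(a-\kappa)_+\le j_0,\qquad f(j)=\frac{j}{1+\min\{L,b+j\}}.$$

The function $f$ is the maximum of two increasing functions, so it is increasing. Also $\omega=f(j_1)\le1$, because $j_1\le a\le L$. Put $\theta=p-(1-q)\omega$.

We use one algebraic inequality twice. If $j=a-m_0$ and $m_C\le j$, then

$$m_0+qm_C+pm_U\le p(1+m_0+m_C+m_U)-(1-q)j. \tag{12}$$

Indeed, since $p=(1-p)a$, the right side minus the left side is $(q-p)(j-m_C)$. Equality holds if $m_C=j$.

In each step below, we evaluate (11) at a state that maximizes $|w_S|$.

**Step 1: sides.** Let $S$ be a $u$-side. By (10), for some $t\le a$, the arcs containing both points of $S$ have mass $L-t$, and those containing exactly one have mass $2t$. Thus

$$(1+L)\|w_S\|_\infty\le(L-t)\|w_S\|_\infty+2t,$$

so $\|w_S\|_\infty\le2t/(1+t)\le2p$. Likewise, $\|w_S\|_\infty\le2q$ for a $c$-side.

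**Step 2: triples.** Let $S$ have middle point $s$ and endpoints $s',s''$. Define $\vartheta$ by $\|w_S\|_\infty=1+2\vartheta$. For $S'\subseteq S$, Step 1 and $\|v_s\|_\infty\le1$ give

$$\|w_{S'}\|_\infty\le \mathbf 1_{s'\in S'}+\mathbf 1_{s''\in S'}-\mathbf 1_{s\in S'}+2h(S'). \tag{13}$$

Here $h(S')=0$ if $s\notin S'$. On $\{s\}$, the $c$-side in $S$, the $u$-side in $S$, and $S$ itself, $h$ equals $1,q,p,\vartheta$, respectively.

Let $m_0,m_C,m_U$ be the masses of the arcs whose intersection with $S$ is $\{s\}$, the $c$-side, and the $u$-side, respectively. Let $m$ be their sum. The only arc meeting $S$ in exactly $\{s\}$ is $\{s\}$ itself. So (10) yields

$$m_0\le\kappa,\qquad m_0+m_C\le a,\qquad m_0+m_U\le b,\qquad m\le L.$$

Insert (13) into (11). The three indicators contribute $L+L-L$, so

$$(1+L)(1+2\vartheta)\le1+L+2\big[m_0+qm_C+pm_U+(L-m)\vartheta\big].$$

Equivalently,

$$(1+m)\vartheta\le m_0+qm_C+pm_U. \tag{14}$$

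With $j=a-m_0$, we have $j\ge j_1$ and $m\le\min\{L,b+j\}$. By (12), $\vartheta\le p-(1-q)f(j)\le\theta$. Thus $\|w_S\|_\infty\le1+2\theta$ for every triple.

**Step 3: the square.** Write $\|w_\Omega\|_\infty=4d$, and now set

$$m_0=\tfrac14\sum_{|T|\text{ odd}}\ell_T,\qquad m_C=\tfrac12\sum_{c\text{-sides}}\ell_T,\qquad m_U=\tfrac12\sum_{u\text{-sides}}\ell_T,\qquad m_3=\tfrac12\sum_{|T|=3}\ell_T.$$

Let $m$ be their sum. Averaging the first part of (10) over $s$ gives $\ell_\Omega=L-m$.

Next, average the second part of (10) over the four ordered pairs that differ only in $c$. Each odd arc is counted for one pair and each $c$-side for two, while the other arcs are not counted. Hence $m_0+m_C\le a$, and similarly $m_0+m_U\le b$. The last part of (10) gives $m_0\le\kappa/2$, and by definition $m_3\le2m_0$. With $j=a-m_0$, it follows that

$$j\ge j_0,\qquad m\le b+j+m_3\le a+b+m_0,\qquad m\le n.$$

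Steps 1 and 2, inserted into (11) and followed by (12), give

$$(1+m)d\le m_0+qm_C+pm_U+\theta m_3\le p(1+m)-(1-q)(j+\omega m_3). \tag{15}$$

Since $0\le\omega\le1$, the expression $j+\omega(m-b-j)_+$ is nondecreasing in $j$. Also $m_3\ge(m-b-j)_+$. Therefore

$$\frac{j+\omega m_3}{1+m}\ge F(m):=\frac{j_0+\omega(m-b-j_0)_+}{1+m}. \tag{16}$$

We claim that $F$ is nonincreasing on $[0,L]$. This is clear for $m\le b+j_0$. For $b+j_0\le m\le L$,

$$F(m)=\omega+\frac{j_0-\omega(1+b+j_0)}{1+m},$$

and the numerator is nonnegative because $\omega\le f(j_0)=j_0/(1+b+j_0)$.

Consequently $d\le p-(1-q)F(n)$. Since $F(n)=(j_0+e\omega)/(1+n)$,

$$|\bar\Gamma|\le2d\le2p-2(1-q)F(n)=\Phi.\qquad\square$$

### A.3 A sixteen-state model attaining the bound

Take the subsets of $\Omega$ as states. Set $\rho=\nu=\delta_\Omega$ and $\tilde r(S)=\operatorname{sign}\chi(S)$, with $\operatorname{sign}0=0$. Define

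$$N_s(S,\cdot)=\sum_{T\ni s}\ell_T^S\,\delta_{S\cap T},$$

using the following weights. Unlisted weights are zero, and $n_1=\min\{L,b+j_1\}$.

| State $S$ | Weights on proper arcs | $\ell^S_\Omega$ |
|---|---|---|
| Empty set, singleton, or opposite pair | None | $L$ |
| $u$-side | $a$ on each $c$-side | $L-a$ |
| $c$-side | $b$ on each $u$-side | $L-b$ |
| Triple with middle point $t$ | $a-j_1$ on each of $\{t\}$ and $\Omega\setminus\{t\}$; $j_1$ on each $c$-side; $n_1-a$ on each $u$-side | $L-n_1$ |
| $\Omega$ | $(\kappa-e)/2$ on each singleton; $e/2$ on each triple; $j_0$ on each $c$-side; $n-e-a$ on each $u$-side | $L-n$ |

**Admissibility.** The weights are nonnegative because $a\le b\le n_1\le L$, $0\le e\le\kappa$, and $n-e=\min\{n,b+j_0\}\ge b$. Each line gives row mass $L$ in every arm.

The first three lines clearly satisfy (10). At a triple, the three budget sums in (10) are $a$, $n_1-j_1\le b$, and $a-j_1\le\kappa$. At $\Omega$, they are $a$, $n-e-j_0\le b$, and $\kappa$. Each neighboring row difference, and each mixed row, is thus a difference of two nonnegative measures whose masses are at most the relevant budget. The model is admissible.

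**Value.** Let $\phi(S)=w_S(S)$. Identity (11) holds with $\lambda_T=\ell_T^S\delta_{S\cap T}$ and becomes

$$(1+L)\phi(S)=|\chi(S)|+\sum_T\ell^S_T\,\phi(S\cap T).$$

Hence $\phi$ equals $0$ on the empty set, $1$ on singletons, and $2$ on opposite pairs. It equals $2p$ on $u$-sides and $2q$ on $c$-sides.

At a triple, write $\phi(S)=1+2\vartheta$. With $\phi$ in place of the norms, (13) and (14) are equalities. Here $m_C=j=j_1$ and $m=n_1$, so (12) is an equality and $\vartheta=\theta$.

At $\Omega$, write $\phi(\Omega)=4d$. Both parts of (15) are equalities, with $m_C=j=j_0$, $m_3=e$ and $m=n$. Thus $\bar\Gamma=2d=\Phi$, which completes the proof of Theorem 1. □

### A.4 Proof of Theorem 2

In this subsection, $\|\cdot\|$ denotes $\|\cdot\|_{\rm TV}$.

**Two arms.** Let $P,P'$ be the kernels of neighboring arms, with budget $\varepsilon$ and laws $\mu,\mu'$. Put $\eta=\mu\wedge\mu'$ and $t=\|\mu-\mu'\|$. By (2),

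$$\mu-\mu'=\gamma\big[\eta(P-P')+(\mu-\eta)P-(\mu'-\eta)P'\big].$$

The measure $\eta$ has mass $1-t$, and any row of $P$ is within $\min\{1,\alpha+\varepsilon\}$ of any row of $P'$. Hence

$$t\le\gamma\big[(1-t)\varepsilon+t\min\{1,\alpha+\varepsilon\}\big].$$

This gives $t\le p_*$ for $\varepsilon=x$, and $t\le q_*$ for $\varepsilon=y$. In particular, $|\bar\Gamma|\le2p_*$.

**Four arms.** On signed measures of mass zero, $P_s$ has norm at most $\alpha$. On that space, $R_s=(\mathrm{Id}-\gamma P_s)^{-1}$ exists and has norm at most $1/z$. The identity $R_{11}-R_{10}=\gamma R_{10}(P_{11}-P_{10})R_{11}$ and the bound $\|\xi(P_{11}-P_{10})\|\le2y\|\xi\|$ show that $R_{11}-R_{10}$ has norm at most $2b/z$.

Let $A_u=P_{1u}-P_{0u}$. Equation (2) gives $\mu_{1u}-\mu_{0u}=\gamma\mu_{0u}A_uR_{1u}$. Take $\eta=\mu_{01}\wedge\mu_{00}$, which has mass $1-t$ with $t\le q_*$. Then

$$\sum_s\chi(s)\mu_s=\gamma(\mu_{01}-\eta)A_1R_{11}-\gamma(\mu_{00}-\eta)A_0R_{10}+\gamma\eta KR_{11}+\gamma\eta A_0(R_{11}-R_{10}).$$

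The four terms have norms at most $ta$, $ta$, $(1-t)\kappa$ and $2(1-t)ab$. With $G=\kappa+2ab$, we obtain

$$|\bar\Gamma|\le2at+(1-t)G.$$

If $G\le2a$, this is nondecreasing in $t$, and we may replace $t$ by $q_*$. If $G>2a$, the second entry of $\Psi$ is at least $2a\ge2p_*$, so the two-arm bound suffices. The last inequality in (5) follows from $q_*\le b$.

**Comparison with $\Phi$.** Assume $x+y\le\alpha$. Theorem 1 gives the first inequality in (6). We have $b+j_0\le n$, so the monotonicity of $F$ in (16) yields

$$\Phi\ge2p-2(1-q)F(b+j_0)=2p-\frac2{1+b}+\frac2{1+a+b-\kappa/2}\ge\Phi_0(a,b)+\frac{\kappa}{(1+a+b)^2}.$$

Suppose $b\le1$. Using $a\le b$ for the first bound below, and the same two cases for $G$ for the second,

$$\Phi\ge\frac{\kappa}{(1+2b)^2}+\frac{4ab}{(1+b)(1+2b)},\qquad \Psi\le2ab+(1-b)G=(1-b)\kappa+2ab(2-b).$$

The ratios of corresponding coefficients are $1+3b-4b^3$ and $1+\frac52b+\frac12b^2-b^3$. On $[0,1]$, both are at most $1+3b$, and their maxima are $2$ and $3$.

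Suppose $b\ge1$, and put $a'=\min\{a,1\}$. The symmetric function

$$\Phi_0(a,b)=\frac{2a}{1+a}-\frac{2a}{(1+b)(1+a+b)}$$

is increasing in $b$, and hence in both arguments. Therefore

$$\Phi\ge\Phi_0(a',1)=\frac{a'(3+a')}{(1+a')(2+a')}\ge\frac{2a'}3\ge\frac\Psi3.$$

This proves (6).

**Attainment when $k=2x$.** Use states $\{0,1\}$, with $\rho=\delta_0$ and $r(i)=i$. Let $\tau=\min\{\alpha,1-x\}$, and define stochastic matrices by $P^-(i,1)=\tau i$ and $P^+(i,1)=x+\tau i$. Assign $P^\pm$ to the arms with $\chi=\pm1$. The budgets and (Dob) hold. The two normalized values are $0$ and $p_*$, so $\bar\Gamma=2p_*\ge\Psi$.

**Attainment when $\gamma=1$.** Put $\beta=1-\alpha$, so $a=x/\beta\le1$. Use states $i=(u',j)\in\{0,1\}^2$ with reward $\mathbf 1\{j=u'\}$. Let $\nu_{cu}=(1-ac)\delta_{(u,0)}+ac\,\delta_{(u,1)}$, and set

$$P_{cu}(i,\cdot)=\alpha\delta_i+\beta\nu_{cu'}+\mathbf 1\{u\ne u'\}\big[\beta\delta_{(u,0)}+x\delta_{(u,1)}-(\beta+x)\delta_i\big].$$

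These rows are stochastic because $\beta+x\le\alpha$. They have budgets $(x,\beta+x,0)$, and $\beta+x\le y$. Every row of $P_{cu}$ dominates $\beta\nu_{cu}$, which gives (Dob). The stationary law is $\nu_{cu}$. Hence $\bar J_{c1}=ac$ and $\bar J_{c0}=1-ac$, so $\bar\Gamma=2a\ge\Psi$. □

### A.5 Proof of Proposition 3

The reduction (9) applies unchanged. Write $N_s=N_0+\sum_ls_lA_l$. Entrywise, let $\Lambda_{l,1}=(A_l)_+$, $\Lambda_{l,0}=(-A_l)_+$, and $\Lambda=\min_sN_s\ge0$. Then

$$N_s=\Lambda+\sum_l\Lambda_{l,s_l}.$$

In each row, $\Lambda_{l,0}$ and $\Lambda_{l,1}$ have equal mass, at most $a_l$. Subtracting a measure from a row of $\Lambda$ and adding it to both of these rows leaves every $N_s$ unchanged. Because $\sum_la_l\le L$, we can do this until their masses equal $a_l$ for every $l$, keeping $\Lambda\ge0$.

Draw independent labels: "stop" with probability $1/(1+L)$, $l$ with probability $a_l/(1+L)$, and "blank" otherwise. Start from $\rho'$. On label $l$, move by the normalized kernel $\Lambda_{l,s_l}$. On a blank, move by the normalized kernel $\Lambda$. By (9), the state at the first stop has law $\mu_s$.

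Let $I$ be the set of indices drawn before stopping. Then $\Pr(I\cap S=\emptyset)=1/(1+a_S)$. Given $I=S$, the expected final reward lies in $[0,1]$ and depends on $s$ only through $s_S$. This gives (7).

Conversely, take partial assignments of the $M$ bits as states, with $\rho=\nu$ concentrated on the empty assignment. Label $l$ writes the bit $s_l$, and a blank does nothing. Rewarding an assignment on $S$ by $f_S$ realizes (7) within the budgets.

The alternating sum annihilates every term of (7) except the one with $S=\{1,\dots,M\}$. Its largest absolute value is $2^{M-1}\Pr(I=\{1,\dots,M\})$, attained by a parity indicator. Inclusion–exclusion evaluates this probability. □

### A.6 Proof of Theorem 4

**Upper bound.** For $s\in\{00,10,01\}$, let $\mathcal X_s$ be the set of states reachable from $\rho$ under $P_s$. Equality of trajectory laws makes this set, and the rows of $P_s$ on it, the same in both models. Since $\nu$ is shared, the rows of $N_s$ also agree there, and they are supported on $\mathcal X_s$. The intersection $\mathcal X$ of the three sets contains the support of $\rho'$.

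Let $g^\pm$ solve $(1+L)g^\pm=r+N_{11}^\pm g^\pm$. These functions take values in $[0,1]$, so $E=1-(g^+-g^-)$ is nonnegative. Suppose a nonnegative measure $\eta$ is dominated by both rows $N_{11}^\pm(i,\cdot)$. Subtracting the two equations gives

$$(1+L)(g^+-g^-)(i)\le\eta(g^+-g^-)+L-\eta\mathbf 1,$$

that is,

$$(1+L)E(i)\ge1+\eta E. \tag{17}$$

Let $E_{10},E_{01},E_*$ be the minima of $E$ on $\mathcal X_{10},\mathcal X_{01},\mathcal X$.

For $i\in\mathcal X_{10}$, take $\eta$ to be the entrywise minimum of the rows of $N_{10}$, $N_{11}^+$ and $N_{11}^-$. It has mass at least $L-2b$ and is supported on $\mathcal X_{10}$. So (17) gives $E_{10}\ge1/(1+2b)$. Symmetrically, $E_{01}\ge1/(1+2a)$.

For $i\in\mathcal X$, additivity makes all four rows the same in both models. Lemma 5 assigns no weight to odd arcs, so

$$N_{11}(i,\cdot)=\lambda_\Omega+\lambda_{\{c=1\}}+\lambda_{\{u=1\}}.$$

These three measures are supported on $\mathcal X$, $\mathcal X_{10}$ and $\mathcal X_{01}$. Their masses are $L-a'-b'$, $a'$ and $b'$, with $a'\le a$ and $b'\le b$. At a minimizer of $E$ on $\mathcal X$, (17) gives

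$$E_*+a'(E_*-E_{10})+b'(E_*-E_{01})\ge1.$$

Both differences are nonnegative, so we may replace $a',b'$ by $a,b$. Therefore

$$\bar J^+_{11}-\bar J^-_{11}\le1-E_*\le\frac1{1+a+b}\Big(\frac{2ab}{1+2b}+\frac{2ab}{1+2a}\Big)=2H. \tag{18}$$

Exchanging the two models bounds the other sign.

**Attainment.** Use states $0,i_C,i_U,+,-$ with rewards $\frac12,\frac12,\frac12,1,0$, and let $\rho=\nu=\delta_0$. In model $\sigma\in\{+1,-1\}$, the off-diagonal entries of $N_{cu}$ are zero except for

$$\begin{aligned}
N_{cu}(0,i_C)&=ac,&N_{cu}(i_C,\pm)&=b(1\pm\sigma u),\\
N_{cu}(0,i_U)&=bu,&N_{cu}(i_U,\pm)&=a(1\pm\sigma c).
\end{aligned}$$

Diagonal entries complete each row to mass $L$, which is possible because $2a\le2b\le L$. Both models have budgets $(x,y,0)$.

The sign $\sigma$ matters only at $i_C$ when $u=1$, and at $i_U$ when $c=1$. Reaching $i_C$ requires $c=1$, and reaching $i_U$ requires $u=1$. The two models are therefore three-arm equivalent. In arm $11$, the difference $g^+-g^-$ equals $2b/(1+2b)$ at $i_C$ and $2a/(1+2a)$ at $i_U$. The Bellman equation at state $0$ then gives equality in (18).

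**Prediction.** The values $\bar J_{11}$ compatible with the given information form a set of diameter at most $2H$. The midpoint of its infimum and supremum has error at most $H$. Conversely, any estimator based on the three fixed arms has the same output law in the two models above. By the triangle inequality, its two expected absolute errors sum to at least $2H$. □
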